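# Lower bounds for Kriging sub-model aggregation with the Gaussian covariance function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested Kriging splits $n$ observations into $p$ groups of at most $m$ points and combines the $p$ Kriging predictors optimally. It is consistent, and it can be exact for the exponential covariance function. This article determines how much it loses for the Gaussian covariance function with a fixed length-scale, with exact observations at independent uniform points of $[0,1]^d$. All results hold with probability tending to one. When the groups are computed from the first $O(\log n)$ digits of the coordinates, the mean square error is at least $\exp(-C(m+p)^{1/d}\log n)$. It is then more accurate to keep $O(m+p)$ observations and discard the others. A second bound holds for all partitions simultaneously, with $m+p$ replaced by $m+p+n^{d/(d+1)}$. In dimension one with $m=p=\sqrt n$, the logarithm of the error of the best partition is thus of exact order $-\sqrt n\log n$, against $-n\log n$ for full Kriging. Up to logarithmic factors in the exponent, the second bound extends to arbitrary linear sub-models whose weights depend on the partition and on their own group's locations. For this class it is sharp, up to the same factors, in every dimension.

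## 1 Introduction

Kriging predicts a Gaussian process from finitely many of its values, and is a standard tool in geostatistics and computer experiments (Stein, 1999). Let $Y$ be a centered Gaussian process on $D=[0,1]^d$ with covariance function $k$, observed without error at $X=(x_1,\dots,x_n)$. The full Kriging predictor at $x\in D$ and its mean square error are
$$M_{full}(x)=k(x,X)k(X,X)^{-1}Y(X),\qquad v_{full}(x)=k(x,x)-k(x,X)k(X,X)^{-1}k(X,x).$$

These formulas cost $O(n^3)$ operations. Aggregation methods instead split the points into $p$ groups of at most $m$ points, compute a predictor $M_i(x)$ from each group, and return a linear combination $M_{\mathcal A}(x)$ of these sub-models. Its mean square error is written $v_{\mathcal A}(x)$. Products of experts and Bayesian committee machines are of this form (Deisenroth and Ng, 2015). Nested Kriging (Rullière et al., 2018) uses the best linear combination. With the usual choice $m=p=\sqrt n$, it costs $O(n^2)$ operations per prediction point.

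Bachoc et al. (2022) prove that nested Kriging is consistent on dense designs for every partition (their Proposition 2). For the exponential covariance function in dimension one, they show that it equals full Kriging when the groups consist of consecutive points (their Proposition 6). They also observe numerically that clustering helps with the Gaussian covariance function. This raises the question of whether, for that covariance function, a good partition can bring nested Kriging close to full Kriging.

Other work on aggregation addresses consistency (Liu et al., 2018; Chen and Tuo, 2024), or shows that suitably tuned distributed methods keep the optimal polynomial rate for noisy data (Hadji et al., 2022; Szabó et al., 2023). For the Gaussian covariance function and exact data, full Kriging converges much faster (Wendland, 2005, Sect. 11.4), and Karvonen (2022) gives nearly matching upper and lower bounds in dimension one. Those lower bounds apply to every method using $n$ points, so they cannot detect a loss due to aggregation. A loss in an exponential rate is known in a different problem, hypothesis testing on trees with finite message alphabets (Kanoria and Montanari, 2011). Here the sub-models transmit real numbers, and no earlier bound of this kind seems to be available.

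This article answers the question negatively for random designs. Unless stated otherwise,
$$k(s,t)=\exp\left(-\|s-t\|_2^2/(2\theta^2)\right), \tag{1}$$
with $d$ and $\theta$ fixed, and $x_1,\dots,x_n$ are independent, uniform on $D$ and independent of $Y$. Although the sub-models together use up to $mp$ observations, the accuracy of their aggregation is governed by $m+p$. This is proved in all dimensions for groups computed from rounded coordinates, and in dimension one for every partition. In higher dimensions, no partition is worth more than $O(m+p+n^{d/(d+1)})$ observations.

Mean square errors are conditional on the design, and $\|V\|=\mathrm E[V^2]^{1/2}$ is the corresponding norm. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in the prediction point $x$. The integers $m,p\le n$ may depend on $n$ and satisfy $mp\ge n$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $\theta$ and, where it appears, the constant $A$ below.

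Section 2 treats aggregation along a tree chosen from coarse information on the design. Section 3 treats the best of all partitions, and Sect. 4 concludes. The longer proofs are in the appendices.

## 2 Aggregation along a tree

The following definition includes the multi-layer version of nested Kriging with disjoint groups (Rullière et al., 2018).

**Definition 1 (Aggregation tree).** An aggregation tree is a rooted tree with leaves $1,\dots,n$. Leaf $j$ carries $Y(x_j)$. Each internal node $u$ carries a linear combination of the variables of its $c_u$ children, and the root carries $M_{\mathcal A}(x)$. The *path size* of the tree is
$$\max_j\Big(1+\sum_{u\text{ ancestor of }j}(c_u-1)\Big).$$

The path size is $n$ for full Kriging, at most $m+p-1$ for the two-layer methods of Sect. 1, and $1+\log_2 n$ for a complete binary tree.

Let $\Gamma_j$ be the linear span of $Y(x)$ and of the variables carried by the siblings of the nodes on the path from leaf $j$ to the root. Its dimension is at most the path size.

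**Proposition 1 (Leave-one-out bound).** *For any design, any aggregation tree and any covariance function with $k(t,t)=1$,*
$$v_{\mathcal A}(x)\ge\frac{\rho^2}{(n+1)^2},\qquad\text{where }\rho=\min_j\operatorname{dist}(Y(x_j),\Gamma_j).$$

*Proof.* Write $M_{\mathcal A}(x)=\sum_ja_jY(x_j)$, where $a_j$ is the product of the coefficients on the path from $j$ to the root. Expanding the root variable along this path gives
$$a_jY(x_j)-\big(M_{\mathcal A}(x)-Y(x)\big)\in\Gamma_j.$$
Hence $|a_j|\rho\le v_{\mathcal A}(x)^{1/2}$. The result follows from $\rho\le1$ and $1=\|Y(x)\|\le v_{\mathcal A}(x)^{1/2}+\sum_j|a_j|$. ∎

This bound is useful when $\Gamma_j$ does not depend on the exact position of $x_j$.

**Assumption 1.** The design is random. There are a constant $A\ge0$ and a $\sigma$-field $\mathcal C$, with $(\mathcal C,X)$ independent of $Y$, such that:

- (H1) given $\mathcal C$, the points are independent and have densities on $D$ bounded by $n^A$;
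- (H2) the tree is $\mathcal C$-measurable, and the coefficients at each node are measurable with respect to $\mathcal C$ and the points below that node.

For the uniform design, $\mathcal C$ may contain a random seed and the first $\lfloor(A/d)\log_2n\rfloor$ binary digits of all coordinates. This covers random groups and any clustering algorithm applied to these digits. The tree and the coefficients may depend on $x$, and the root coefficients may depend on the whole design.

**Proposition 2 (Lower bound for trees).** *Let $k$ be given by (1) and let $n\ge2$. Under Assumption 1, if the path size is at most a deterministic $N\le n$, then with probability at least $1-d/n$,*
$$v_{\mathcal A}(x)\ge\exp\left(-CN^{1/d}\log n\right).$$

This should be compared with the mean square error $v_N(x)$ of Kriging based on $x_1,\dots,x_N$ only. The next bound follows from the classical method of polynomial reproduction (Wendland, 2005, Chap. 3) and serves as a benchmark.

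**Proposition 3 (Kriging on a subsample).** *With probability tending to one as $N\to\infty$, uniformly in $x$,*
$$v_N(x)\le\exp\left(-cN^{1/d}\log N\right).$$

Both propositions are proved in Appendix A. With $N=n$, they show that $-\log v_{full}(x)$ is of order $n^{1/d}\log n$. Under Assumption 1, the corresponding quantity for a regular tree with a fixed number $\ell$ of layers and $n^{1/\ell}$ children per node is $O(n^{1/(\ell d)}\log n)$. For a complete binary tree it is $O((\log n)^{1+1/d})$.

**Remark 1.** Some assumption on the design is necessary. Take a $\sqrt n\times\sqrt n$ grid in the plane, with its rows as groups. Since (1) is a product, the full Kriging weights form a Kronecker product, and their restriction to each row is proportional to the weights of that row's sub-model. Nested Kriging is therefore exact. However, Proposition 2 applies with $N=2\sqrt n-1$ as soon as each point is moved independently and uniformly within a square of side $n^{-A/2}$ in $D$, for any fixed $A$.

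## 3 Analysis of the best group choice

Let $\Pi$ be the set of partitions of $\{1,\dots,n\}$ into at most $p$ groups of at most $m$ elements. In this section the partition may be selected with exact knowledge of $X$ and $x$, for instance by exhaustive search. The argument of Sect. 2 then fails, because $\Gamma_j$ depends on $x_j$ through the partition.

### 3.1 Kriging sub-models

Let $v_{\mathcal A,\pi}(x)$ be the mean square error of nested Kriging with partition $\pi$.

**Proposition 4 (Lower bound for all partitions).** *For the covariance function (1) and the uniform design, with high probability,*
$$\min_{\pi\in\Pi}v_{\mathcal A,\pi}(x)\ge\exp\left(-C\big(m+p+n^{d/(d+1)}\big)^{1/d}\log n\right).$$

The proof is in Appendix B, and its idea is as follows. An error below $\exp(-CL^{1/d}\log n)$ requires non-negligible weights on at least $L$ points. Once the other groups and their aggregation coefficients are fixed, these points are confined to very small sets, which has probability $\exp(-cL^{1+1/d}\log n)$. This outweighs the choice of the coefficients when $L\ge Cp$, and the choice of the partition when $L^{1+1/d}\ge Cn$. Both the use of leave-one-out distances in Sect. 2 and this separation of sparse and spread weight vectors are inspired by Rudelson and Vershynin (2008).

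**Proposition 5 (Comparison with subsampling and exact order).** *For the covariance function (1) and the uniform design, there is an integer constant $B$ such that the following hold with high probability.*

*(i) A two-layer aggregation satisfying Assumption 1 has $v_N(x)\le v_{\mathcal A}(x)^2$ for $N=B(m+p)$, provided $N\le n$.*

*(ii) One has $v_N(x)\le\min_{\pi\in\Pi} v_{\mathcal A,\pi}(x)^2$ for $N=B\lceil m+p+n^{d/(d+1)}\rceil$, provided $N\le n$.*

*(iii) Assume that $p\le m$ or $mp\ge2n$. Then a deterministic partition has $v_{\mathcal A,\pi}(x)\le\exp(-c(m+p)^{1/d}\log n)$. If moreover $m+p\ge n^{d/(d+1)}$, which always holds for $d=1$, then*
$$c(m+p)^{1/d}\log n\le-\log\min_{\pi\in\Pi}v_{\mathcal A,\pi}(x)\le C(m+p)^{1/d}\log n.$$

*Proof.* Since $m+p\ge2\sqrt n$, one has $\log N\ge\frac12\log n$ in (i) and (ii). These items follow from Propositions 2, 3 and 4 for $B$ large enough.

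For (iii), if $p\le m$, take a partition having $\{1,\dots,m\}$ as a group, so that $v_{\mathcal A,\pi}\le v_m$. Otherwise $mp\ge 2n$, so the first $\lfloor p/2\rfloor$ points can be singleton groups. Their sub-models are non-zero multiples of their observations, hence $v_{\mathcal A,\pi}\le v_{\lfloor p/2\rfloor}$. Propositions 3 and 4 conclude the proof. ∎

For $m=p=\sqrt n$, item (i) says that Kriging on $O(\sqrt n)$ of the observations at least doubles the number of correct digits of nested Kriging on all of them. It is also cheaper, with one factorization costing $O(n^{3/2})$ and then $O(n)$ operations per prediction point. In dimension one, item (ii) shows that no choice of groups changes this conclusion.

### 3.2 Extension to arbitrary sub-models

One may try to avoid the loss by modifying the sub-models.

**Definition 2 (Local sub-models).** A family of local sub-models assigns to each $\pi\in\Pi$ and each group $G\in\pi$ a Borel function $w^{\pi,G}:D^G\to\mathbb R^G$. These functions are fixed before the design is drawn and may depend on $n$ and $x$. The sub-model of $G$ is
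$$\sum_{j\in G}w_j^{\pi,G}\big((x_l)_{l\in G}\big)Y(x_j),$$
and $v^w_{\mathcal A,\pi}(x)$ is the mean square error of the best linear combination of the sub-models of $\pi$.

Examples are universal Kriging sub-models, and sub-models computed with a nugget or with another covariance function.

**Proposition 6 (Optimal exponent for local sub-models).** *Consider the covariance function (1) and the uniform design.*

*(i) For every family of local sub-models, with high probability,*
$$\min_{\pi\in\Pi}v^w_{\mathcal A,\pi}(x)\ge\exp\left(-C\big(m+p\log n+n^{d/(d+1)}\big)^{1/d}(\log n)^2\right).$$

*(ii) There is a family of local sub-models such that, with high probability,*
$$\min_{\pi\in\Pi}v^w_{\mathcal A,\pi}(x)\le\exp\left(-c\big(m+p+n^{d/(d+1)}\big)^{1/d}\log n\right).$$

Item (i) is proved in Appendix B and item (ii) in Appendix C. The construction for (ii) encodes a vector of weights in the choice of the partition. It is not meant for practical use, but it shows that the term $n^{d/(d+1)}$ cannot be removed from (i).

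**Remark 2.** The failure probabilities in Propositions 2, 4 and 6(i) are uniform in $x$. Suppose that the methods depend measurably on $x$. By Fubini's theorem and Markov's inequality, with high probability each lower bound holds on at least half of $D$. The same bounds therefore hold for the integrated mean square error.

## 4 Concluding remarks

The exactness of nested Kriging for the exponential covariance function has no counterpart, even approximate, for the Gaussian covariance function on a uniform random design. Whenever $m=o(n)$ and $p=o(n)$, every partition attains only a vanishing fraction of the exponent $-\log v_{full}(x)$.

The results concern a fixed length-scale and exact arithmetic. They do not contradict the clustering experiments of Bachoc et al. (2022), where the length-scale is comparable to the spacing of the points. They also do not address the ill-conditioning of Gaussian covariance matrices (Karvonen and Oates, 2026).

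One case remains open. For Kriging sub-models with $d\ge2$ and $m+p=o(n^{d/(d+1)})$, it is not known whether the term $n^{d/(d+1)}$ in Proposition 4 is needed. By Proposition 2, a partition improving on the order $(m+p)^{1/d}\log n$ would have to depend on more than $O(\log n)$ digits of the coordinates.

## Appendix A. Proofs in Sect. 2

Translate the coordinates so that $x=0$, and put $x_0=0$. The domain $D$ is then a unit cube in $[-1,1]^d$. The process $U(t)=\exp(\|t\|_2^2/(2\theta^2))Y(t)$ has covariance $\exp(s\cdot t/\theta^2)$. It can therefore be represented as
$$U(t)=\sum_{\gamma\in\mathbb N^d}\frac{t^\gamma}{\theta^{|\gamma|}\sqrt{\gamma!}}Z_\gamma, \tag{2}$$
with independent standard normal variables $Z_\gamma$. One has $U(0)=Y(x)$ and $\|U(t)\|\le\kappa:=\exp(d/(2\theta^2))$ on $D$. Passing from $Y(x_j)$ to $U(x_j)$ rescales the $j$th weight by a function of $x_j$ only, so local sub-models remain local.

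For a polynomial $q=\sum q_\gamma t^\gamma$, put $|q|_1=\sum|q_\gamma|$ and $|q|_\infty=\max|q_\gamma|$. The norm $|\cdot|_1$ is submultiplicative. Polynomials serve as test functions, as in Karvonen (2022). If $q$ has total degree at most $R\ge1$, the variable $Z_q=\sum q_\gamma\theta^{|\gamma|}\sqrt{\gamma!}\,Z_\gamma$ satisfies
$$\mathrm{Cov}[U(t),Z_q]=q(t),\qquad\|Z_q\|\le(CR)^R|q|_1. \tag{3}$$

The next lemma is a Remez-type inequality (see Brudnyi and Ganzburg, 1973).

**Lemma 1.** *Let $q$ have degree at most $r\ge1$ in each variable, and let $0<\eta\le1$. The set $\{t\in D:|q(t)|<(\eta/(4e))^{dr}|q|_\infty\}$ has Lebesgue measure at most $d\eta$.*

*Proof.* Let $d=1$. A set of measure larger than $\eta$ contains points $t_0<\dots<t_r$ with gaps at least $\eta/r$. Lagrange interpolation gives
$$|q|_1\le\max_i|q(t_i)|\sum_{i=0}^r\frac{2^r(r/\eta)^r}{i!\,(r-i)!}\le(4e/\eta)^r\max_i|q(t_i)|,$$
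so these points cannot all lie in the set of the lemma.

For $d>1$, write $q=\sum_lq_l(t_1,\dots,t_{d-1})t_d^l$ and choose $l$ with $|q_l|_\infty=|q|_\infty$. Apply the induction hypothesis to $q_l$, then the case $d=1$ in the variable $t_d$, and use Fubini's theorem. ∎

*Proof of Proposition 2.* Fix $j$ and condition on $\mathcal C$ and $(x_l)_{l\ne j}$. By (H2), this determines $\Gamma_j$. Let $r=\lfloor N^{1/d}\rfloor$, so that $(r+1)^d>\dim\Gamma_j$. There is then a polynomial $q$, of degree at most $r$ in each variable, with $|q|_\infty=1$ and $Z_q\perp\Gamma_j$. By (3),
$$\operatorname{dist}(Y(x_j),\Gamma_j)\ge\frac{|q(x_j)|}{\kappa\|Z_q\|}\ge n^{-Cr}|q(x_j)|.$$
By (H1) and Lemma 1 with $\eta=n^{-A-2}$, one has $|q(x_j)|\ge n^{-Cr}$ outside an event of conditional probability at most $dn^{-2}$. A union bound over $j$ and Proposition 1 conclude the proof. ∎

*Proof of Proposition 3.* Let $\mathcal P_r$ be the space of polynomials of total degree at most $r$. The sets $\{q>1\}$, $q\in\mathcal P_r$, form a class of Vapnik–Chervonenkis dimension at most $\dim\mathcal P_r\le(r+1)^d$ (Dudley, 1978).

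The $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) gives a universal $C_0$ with the following property. If $N\ge C_0(r+1)^d$, then with probability at least $1-e^{-(r+1)^d}$ every set of this class with measure larger than $1/4$ contains one of $x_1,\dots,x_N$. Take $r=\lfloor c_0N^{1/d}\rfloor$ with $c_0$ small enough, and work on this event.

If $q\in\mathcal P_r$ and $\max_{1\le j\le N}|q(x_j)|\le1$, then $|q|\le1$ on at least half of $D$. Lemma 1 with $\eta=1/(4d)$ gives $|q(0)|\le|q|_\infty\le C^r$. By the Hahn–Banach theorem, there are weights such that
$$\sum_{j=1}^N|a_j|\le C^r,\qquad\sum_{j=1}^Na_jq(x_j)=q(0)\quad\text{for all }q\in\mathcal P_r. \tag{4}$$
By (2),
$$\Big\|U(0)-\sum_{j=1}^Na_jU(x_j)\Big\|^2\le C^{2r}\sum_{l>r}\frac{(d/\theta^2)^l}{l!}\le\exp(-cN^{1/d}\log N) \tag{5}$$
for $N$ large enough. ∎

## Appendix B. Proofs of Propositions 4 and 6(i)

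Throughout this appendix, $n$ is large enough in terms of $d$ and $\theta$.

### B.1 Conditioning of all subsets of the design

**Lemma 2.** *With high probability, for every $j\in\{0,\dots,n\}$ and every non-empty $S\subset\{0,\dots,n\}\setminus\{j\}$, there is a polynomial $q$ with*
$$q(x_j)=1,\qquad q(x_l)=0\ \ (l\in S),\qquad\deg q\le C|S|^{1/d},\qquad|q|_1\le n^{C|S|^{1/d}}.$$

*Proof.* Suppose first that $0\notin S$. Let $s=|S|$, $r_s=\lceil s^{1/d}\rceil$ and
$$\varphi(t)=(r_s+1)^{-d/2}(t^\gamma)_{\gamma\in\{0,\dots,r_s\}^d}.$$
This vector has more than $s$ coordinates, and $1/n\le\|\varphi(t)\|_2\le1$ on $D$.

Let $W$ be a fixed proper subspace and $u$ a unit vector orthogonal to it. The polynomial $u\cdot\varphi$ has a coefficient of modulus at least $(r_s+1)^{-d}\ge n^{-2}$. By Lemma 1, there is $\omega=n^{-Cr_s}<1$, not depending on $W$, such that a uniform point $t$ satisfies $\operatorname{dist}(\varphi(t),W)<\omega$ with probability at most $n^{-6}$.

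Reveal $x_j$, and then the points of $S$ in the order of their indices. Call $l\in S$ bad if $\varphi(x_l)$ is at distance less than $\omega$ from the span of the vectors already revealed. The probability that at least $s/2$ indices are bad is at most $2^sn^{-3s}$. Since
$$\sum_{s\ge1}(n+1)n^s2^sn^{-3s}=O(1/n),$$
one may assume that, for every $(j,S)$, the set $T$ of indices that are not bad has $|T|>s/2$.

For $T'\subset T$, let $\mathrm{vol}(T')\le1$ be the volume of the parallelotope spanned by the projections of $\varphi(x_l)$, $l\in T'$, onto $\varphi(x_j)^\perp$. Then $\mathrm{vol}(T)\ge\omega^{|T|}$. Starting from $T$, repeatedly remove an index whose vector is at distance less than $\omega^2$ from the span of $\varphi(x_j)$ and the other remaining vectors. Each removal multiplies the volume by more than $\omega^{-2}$. The procedure therefore stops at a set $T'$ with $|T'|>|T|/2>s/4$.

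Let $z=\varphi(x_j)-\sum_{l\in T'}\lambda_l\varphi(x_l)$ be the residual of the orthogonal projection of $\varphi(x_j)$ onto the span of these vectors. The stopping rule gives $|\lambda_l|\omega^2\le\|z\|_2$. Hence $1/n\le\|z\|_2(1+n\omega^{-2})$. The polynomial $z\cdot\varphi/\|z\|_2^2$ equals $1$ at $x_j$ and vanishes on $T'$. It has degree at most $dr_s$ and $|\cdot|_1$-norm at most $2n^2\omega^{-2}$.

Repeat the construction with $S\setminus T'$ until no index is left, and multiply the polynomials obtained. The sizes of the sets decrease at least by a factor $3/4$ at each step, so the numbers $r_s$ sum to at most $C|S|^{1/d}$. This proves the lemma when $0\notin S$.

Finally, with high probability every $x_j$, $j\ge1$, has a coordinate $x_{j,i}$ of modulus at least $n^{-2}$. Multiplying by $t_i/x_{j,i}$ handles the case $0\in S$. ∎

Let $L$ be an integer with $\sqrt n\le L\le n^2$, and put
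$$r=\lceil L^{1/d}\rceil,\qquad\sigma=n^{-C_1r},$$
where $C_1\ge1$ is an integer. Let $\mathcal E$ be the event that, for all $S\subset\{0,\dots,n\}$ with $|S|\le8L$, all $a_j\in\mathbb R$ and all $b_j\in\mathbb R^d$,
$$\Big\|\sum_{j\in S}\big(a_jU(x_j)+b_j\cdot\nabla U(x_j)\big)\Big\|\ge\sigma\max_{j\in S}\max(|a_j|,|b_j|_\infty). \tag{6}$$

This event has high probability if $C_1$ is large enough in terms of $d$ and $\theta$. To see this, take $j\in S$ and the polynomial $q$ of Lemma 2 for $(j,S\setminus\{j\})$, with $q=1$ if $S=\{j\}$. The covariance of the sum in (6) with $Z_Q$ equals $b_{j,i}$ for $Q=(t_i-x_{j,i})q^2$, and equals $a_j+2b_j\cdot\nabla q(x_j)$ for $Q=q^2$. By (3) and Lemma 2, both $\|Z_Q\|$ and $|\nabla q(x_j)|_\infty$ are at most $n^{Cr}$. The Cauchy–Schwarz inequality gives (6).

### B.2 Spread of the Kriging weights

The next lemma is needed only for Proposition 4. Its first step is a minimum modulus estimate of Cartan type (see Levin, 1996).

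**Lemma 3.** *With high probability, the following holds for every non-empty $G\subset\{1,\dots,n\}$ with $|G|\le L$. If $\sum_{j\in G}w_jU(x_j)$ is the Kriging predictor of $U(0)$ from $G$, then at least half of the indices $j\in G$ satisfy $|w_j|\ge n^{-Cr}\max_{l\in G}|w_l|>0$.*

*Proof.* Let $f$ be entire on $\mathbb C^d$, with $|f(z)|\le\exp(\|z\|_2^2/(2\theta^2))$ and $|f(0)|\ge\sigma^2$. The first step is to show that, for a constant $C_2$,
$$\mathrm{Leb}\{t\in D:|f(t)|<n^{-C_2r}\}\le n^{-3}. \tag{7}$$

Fix a unit vector $u\in\mathbb R^d$. Put $F(z)=f(zu)$ and $R=2\sqrt d$, and let $z_1,\dots,z_\nu$ be the zeros of $F$ in $|z|\le R$, with multiplicity. Jensen's formula on the circle of radius $\sqrt r$ gives
$$\nu\log(\sqrt r/R)\le r/(2\theta^2)+2\log(1/\sigma).$$
Since $r\ge n^{1/(2d)}$, it follows that $\nu\le Cr$.

The function $g=F/\prod_i(z-z_i)$ has no zero in $|z|\le R$, and $|g(0)|\ge\sigma^2R^{-\nu}$. By the maximum principle, $|g|\le C_3:=\exp((R+1)^2/(2\theta^2))$ on $|z|\le R+1$. Harnack's inequality for the non-negative harmonic function $\log(C_3/|g|)$ gives $|g|\ge n^{-Cr}$ on $|z|\le R/2$. Thus $|F|\ge n^{-Cr-6\nu}$ on $[0,\sqrt d]$, outside a set of length at most $2\nu n^{-6}\le Cn^{-4}$. Integration in polar coordinates proves (7).

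For $S\subset\{1,\dots,n\}$, let $P_S$ be the orthogonal projection onto the span of $U(x_l)$, $l\in S$. Put $e_S=(I-P_S)U(0)$ and $f_S(t)=\mathrm{Cov}[e_S,U(t)]$. The function $f_S$ depends only on the points of $S$. It satisfies the growth condition above, by (2) and $\|e_S\|\le1$.

For $T$ disjoint from $S$, (7) shows that the event
$$f_S(0)\ge\sigma^2\quad\text{and}\quad|f_S(x_j)|<n^{-C_2r}\ \text{ for all }j\in T \tag{8}$$
has probability at most $n^{-3|T|}$. There are at most $n^{2s}$ pairs with $|S|<|T|=s$. With high probability, $\mathcal E$ therefore holds and (8) holds for no pair with $|S|<|T|$.

Now let $\tau=n^{-C_2r}/(\kappa^2n)$, $T=\{j\in G:|w_j|<\tau\}$ and $S=G\setminus T$. By (6), $f_S(0)=\|e_S\|^2\ge\sigma^2$. Also,
$$e_G=(I-P_S)e_G=e_S-\sum_{j\in T}w_j(I-P_S)U(x_j),$$
so that $\|e_G-e_S\|<\kappa n\tau$. Since $e_G\perp U(x_j)$ for $j\in T$, (8) holds, and hence $|T|\le|S|$. Finally, the predictor has norm at most $1$, so (6) gives $\max_l|w_l|\le1/\sigma$. Every $j\in S$ thus satisfies $|w_j|\ge\tau\ge\tau\sigma\max_l|w_l|$. ∎

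Inequality (6) remains true when $\sigma$ decreases. From now on, $C_1$ is increased so that Lemma 3 also holds with $\sigma$ in place of $n^{-Cr}$.

### B.3 Probability of an accurate cancellation

**Lemma 4.** *Fix $\tau>0$ and $H\subset S\subset J\subset\{1,\dots,n\}$, with $|H|\ge L$ and $|S|\le8L$. Let $V$ be a linear combination of $U(0)$ and of the $U(x_l)$, $l\notin J$, whose coefficients depend only on $(x_l)_{l\notin J}$. Consider the event that $\mathcal E$ holds and that there exist $(a_j)_{j\in S}$ with*
$$|a_j|\ge\tau\ \ (j\in H),\qquad\Big\|V+\sum_{j\in S}a_jU(x_j)\Big\|\le\tau\sigma^5.$$
*This event has probability at most $\sigma^L$.*

*Proof.* Divide $D$ into cubes of side $\sigma^2$. Condition on $(x_l)_{l\notin J}$ and on the cube containing each $x_j$, $j\in J$. This fixes $V$, and the points of $J$ are independent and uniform in their cubes.

Suppose that two configurations $(x_j)$ and $(x'_j)$ in these cubes both realize the event, with coefficients $a$ and $a'$. Put $b_j=a'_j(x'_j-x_j)$ and $b^*=\max_{j\in S}|b_j|_\infty$. Taylor's formula gives
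$$\big\|a'_jU(x'_j)-a'_jU(x_j)-b_j\cdot\nabla U(x_j)\big\|\le C\sigma^2|b_j|_\infty.$$
Subtracting the two relations eliminates $V$. Applying (6) at the configuration $(x_j)$ then gives
$$\sigma b^*\le\Big\|\sum_{j\in S}\big((a'_j-a_j)U(x_j)+b_j\cdot\nabla U(x_j)\big)\Big\|\le2\tau\sigma^5+Cn\sigma^2b^*.$$
Since $Cn\sigma\le1/2$, one gets $b^*\le4\tau\sigma^4$. Hence $|x'_j-x_j|_\infty\le4\sigma^4$ for every $j\in H$.

The conditional event is thus either empty, or confines each point of $H$ to a fixed cube of side $8\sigma^4$. Its conditional probability is at most $(8\sigma^2)^{dL}\le\sigma^L$. ∎

### B.4 End of the proofs

Put $K=9$ for Proposition 4 and $K=6(\lceil\log_2n\rceil+1)$ for Proposition 6(i). In both cases, let
$$L=m+2K(p+1)+\lceil6n^{d/(d+1)}\rceil,\qquad\varepsilon=\sigma^K.$$
Then $\sqrt n\le L\le n^2$. Since $\varepsilon^2=n^{-2C_1Kr}$, it suffices to show that, with high probability, no partition has mean square error at most $\varepsilon^2$. Work on $\mathcal E$ and, for Proposition 4, on the event of Lemma 3. Suppose that such a partition $\pi$ exists.

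**Step 1: many weights are non-negligible.** Rescale each non-zero sub-model as $M_G=\sum_{j\in G}w_jU(x_j)$ with $\max_{j\in G}|w_j|=1$. For fixed $\pi$, these weights still depend only on the points of $G$. Dividing the prediction error by its largest coefficient gives
$$\Big\|\beta_0U(0)+\sum_{G\in\pi}\beta_GM_G\Big\|\le\varepsilon,\qquad\max\big(|\beta_0|,\max_G|\beta_G|\big)=1, \tag{9}$$
with $\beta_G=0$ for sub-models whose weights all vanish.

Put $a_0=\beta_0$ and $a_j=\beta_Gw_j$ for $j\in G$, so that $\max_{0\le j\le n}|a_j|=1$. For an integer $h\ge1$, let
$$H_h=\{1\le j\le n:|a_j|\ge\sigma^h\}.$$
Then $|H_2|\ge8L$. Otherwise, (6) applied to $H_2\cup\{0\}$ and (9) would give $\sigma\le\varepsilon+\kappa n\sigma^2$, which is false.

**Step 2: selection of groups.** There are an integer $1\le h\le K-6$, a union $J$ of groups of $\pi$, and sets $H\subset S\subset J$ such that
$$|H|\ge L,\qquad|S|\le8L,\qquad|a_j|\ge\sigma^h\ \ (j\in H),\qquad|a_j|\le\sigma^{h+6}\ \ (j\in J\setminus S). \tag{10}$$

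For Kriging sub-models, the groups with $|\beta_G|\ge\sigma^2$ cover $H_2$. Add such groups to $J$ until $|J|\ge2L$. Since $m\le L$, one has $|J|<3L$. By Lemma 3, (10) holds with $S=J$, $H=\{j\in J:|w_j|\ge\sigma\}$ and $h=3$.

For arbitrary local sub-models, the sets $H_6\subset H_{12}\subset\dots\subset H_K$ have sizes between $8L$ and $n$. These sizes cannot more than double at each of the $\lceil\log_2 n\rceil$ steps. Hence $|H_{h+6}|\le2|H_h|$ for some $h\in\{6,12,\dots,K-6\}$.

The groups with $|G\cap H_{h+6}|>4|G\cap H_h|$ contain at most $|H_{h+6}|/4\le|H_h|/2$ elements of $H_h$. The other groups therefore contain at least $4L$ of them. Add those other groups to $J$ until $|J\cap H_h|\ge L$, so that $|J\cap H_h|<2L$. Then (10) holds with $H=J\cap H_h$ and $S=J\cap H_{h+6}$.

**Step 3: union bound.** Round each coefficient of (9) to a nearest multiple of $\varepsilon$ in $[-1,1]$, and call the result $\tilde\beta$. Put
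$$V=\tilde\beta_0U(0)+\sum_{G\in\pi,\ G\cap J=\varnothing}\tilde\beta_GM_G.$$
By (9), (10) and $\varepsilon\le\sigma^{h+6}$,
$$\Big\|V+\sum_{j\in S}a_jU(x_j)\Big\|\le\varepsilon+\kappa(n+1)\varepsilon+\kappa n\sigma^{h+6}\le\sigma^{h+5}.$$

For a fixed tuple $(\pi,J,S,H,h,\tilde\beta)$, the variable $V$ depends only on the points outside $J$. Thus the event of Lemma 4, with $\tau=\sigma^h$, occurs for at least one tuple. The number of tuples is at most
$$n^n\,4^n\,K\,(3/\varepsilon)^{p+1}\le n^{2n}\sigma^{-K(p+1)}.$$
Since $L\ge2K(p+1)$ and $rL\ge L^{1+1/d}\ge6n$, the probability that one of these events occurs is at most
$$n^{2n}\sigma^{L/2}\le n^{2n-rL/2}\le n^{-n}.$$
This proves Propositions 4 and 6(i). ∎

## Appendix C. Proof of Proposition 6(ii)

Suppose first that $\max(m,p)\ge n^{d/(d+1)}$. If $m\ge p$, use Kriging sub-models and a partition having $\{1,\dots,m\}$ as a group. If $p>m$, use the residue classes modulo $p$ as groups, and let each sub-model return its first observation. The error is at most $v_{\max(m,p)}(x)$, and Proposition 3 applies.

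Suppose now that $m,p<n^{d/(d+1)}$. Fix group sizes $n_1,\dots,n_{p'}\le m$ that sum to $n$, with $p'\le p$. Then
$$|\Pi|\ge\frac{n!}{p'!\prod_in_i!}\ge\Big(\frac n{em}\Big)^nn^{-p}\ge\exp(cn\log n).$$

Let $N=\lfloor c_1n^{d/(d+1)}\rfloor$, and let $r=\lfloor c_0N^{1/d}\rfloor$ be as in the proof of Proposition 3. Let $\mathcal W$ be the set of vectors of $\mathbb R^N$ whose entries are multiples of $n^{-r}$ of modulus at most $C^r$, with $C$ as in (4). Then $\log|\mathcal W|=O(N^{1+1/d}\log n)$, so $|\mathcal W|\le|\Pi|$ if $c_1$ is small enough.

Fix a surjection $\pi\mapsto a(\pi)$ from $\Pi$ onto $\mathcal W$, and give the group $G\in\pi$ the local sub-model
$$\sum_{j\in G,\ j\le N}a_j(\pi)U(x_j).$$

With high probability, weights satisfying (4) and (5) exist. Rounding them towards zero gives $a(\pi)$ for some $\pi\in\Pi$, and changes the predictor by at most $\kappa Nn^{-r}$ in norm. The sum of the sub-models of this partition therefore has mean square error at most $\exp(-cn^{1/(d+1)}\log n)$. ∎
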